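# THE PRICE OF A REPULSION MARGIN: GRADIENT-CALL LOWER BOUNDS FOR SPECTRAL SELECTION OF LOCAL MINIMAX POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-timescale methods such as VATT-EG aim to be stable at local minimax points and to repel other stationary points, but their repulsion margin tends to zero. We show that this loss is unavoidable for a broad class of methods. Consider games with $d_y$ maximizing variables and Hessian norm at most one. Consider deterministic, time-invariant gradient methods, with any finite memory, whose step has a Jacobian at rest in the sense of Definition 3.2. We prove three results.

1. If such a method is stable at all strict local minimax points and makes at most $d_y/2$ gradient calls per step, it has no repulsion margin at any local maximum of the payoff. If it is also smooth and has spectral radius below one on a single game, it is attracted to almost every local maximum. The threshold is sharp up to an additive constant.
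2. For unbiased methods, stability at all strict local minimax points requires $d_y+1$ calls per step, and $d_y+1$ calls suffice for exact spectral selection.
3. Suppose stability is required only where the maximizer has curvature at least $\mu\le1/16$. For smooth methods with $3\le m\le d_y/12$ calls, the optimal escape exponent at a point of this class with Schur curvature $-\sigma<0$ is $\Theta(\sqrt{\mu\sigma})$ per call.

We also prove versions of the lower bounds for prescribed schedules, which cover VATT-EG with arbitrary dimension-independent stepsizes, timescales and anchors.

## 1 INTRODUCTION

Consider the smooth zero-sum game

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),$$

with the local minimax points of Jin et al. (2020) as its solutions. Chae et al. (2023) asked for a first-order method that converges only to such points. The usual approach is spectral: the Jacobian of one step should have spectral radius below one at solutions and above one at other stationary points. In minimization, gradient descent achieves this at all nondegenerate points, with a constant stepsize and one gradient per step.

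The VATT-EG paper (Anonymous) follows this approach with vanishing anchors and a growing timescale ratio $\tau_k$. Its Theorem 5.5 asserts a repulsion margin of order $\min\{\eta_k,\eta_k/\tau_k\}$, where $\eta_k$ is the stepsize. This margin tends to zero, and Appendix G of that paper argues informally that its schedules are nearly necessary for its analysis. We ask whether the loss is necessary for other algorithms too.

*Can a first-order method be stable at every strict local minimax point and keep a non-vanishing repulsion margin at non-minimax points?*

**Our answer.** For the deterministic methods of Definition 3.2, it can, but the price is $\Theta(d_y)$ gradient calls per step. This is the cost of forming $\nabla^2_{yy}f$. With at most $d_y/2$ calls, stability forces a method to lose its margin even on

$$f(x,y)=-\tfrac12\|x\|^2-\tfrac12\|y\|^2,$$

whose stationary point is the worst possible choice for the minimizer. Anchors, momentum, fixed matrix preconditioners and additional memory do not change this.

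**Why does the dimension enter?** The Hessian at a strict local minimax point has exactly $d_y$ negative eigenvalues. To detect an additional one robustly, a method must examine more than $d_y$ directions. An eigenvector of the Jacobian of an $m$-call step reads the Hessian in at most $2m$ real directions. If $2m\le d_y$, we can change the Hessian in the unread directions so that it becomes a limit of strict local minimax Hessians. An unstable eigenvalue would survive this change, which contradicts stability.

### CONTRIBUTIONS

- **Number of calls.** We locate the threshold for repelling a local maximum at $d_y/2+O(1)$ calls, and the cost of unbiased exact selection at exactly $d_y+1$ calls (Theorem 5.4).
- **Optimal margin.** For smooth methods with $3\le m\le d_y/12$ calls, we determine the best escape exponent up to an absolute constant, at every non-minimax Hessian with a $\mu$-strongly concave maximizer block and negative Schur curvature (Theorem 5.5).
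- **Schedules.** For smooth schedules stable at all strict points, the per-step margin at local maxima must vanish when $2m\le d_y$. If the schedule is separable, as VATT-EG is, its linearized trajectories cannot escape exponentially from any point with $\nabla^2_{yy}f\prec0$ (Theorem 5.6).

## 2 RELATED WORK

*Timescale separation.* Jin et al. (2020) and Fiez & Ratliff (2021) relate strict local minimax points to stability of gradient descent-ascent (GDA) at a large, game-dependent ratio. Chae et al. (2024) and Kim & Kim (2024) treat extragradient variants and non-strict points. The closest lower bounds we know concern particular algorithms. Jin et al. show that GDA with a fixed ratio does not select exactly, and Li et al. (2022) show that its ratio must grow linearly with the condition number. Our bounds hold for arbitrary update rules in the model.

*Exact selection.* Stackelberg dynamics (Fiez et al., 2019) and Follow-the-Ridge (Wang et al., 2020) invert $\nabla^2_{yy}f$. Our ridge method is a rescaled finite-difference form of the former. Hu & Simchi-Levi (2026) select nondegenerate calm points using random comparisons and adaptive restarts. Chen et al. (2026) give a grid-search method for all local minimax points and a measurability obstruction for non-isolated ones. They also give a geometric method for strict points with $d_x+d_y+2$ gradients per round. These recent methods do not rely on spectral repulsion, so our bounds do not contradict them.

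*Lower-bound techniques.* Changing an instance where it has not been queried is the resisting-oracle idea of Nemirovski & Yudin (1983). Dragomir et al. (2026, §9.2) use it to delay deterministic escape from a saddle along one run. We apply it to eigenvectors, which controls the whole spectrum. Polynomial bounds on spectral radii of stationary methods appear in Arjevani et al. (2016) and Azizian et al. (2020), where they limit convergence rates. Letcher (2021) proves an impossibility result for global convergence in games.

We use no theorem of the VATT-EG paper. That paper identifies calm local minimaxity with second-order conditions that $xy+y^4$ satisfies at a non-minimax point. Requiring stability only at strict points avoids this difficulty and makes the lower bounds stronger.

## 3 PRELIMINARIES: SCHUR GEOMETRY AND $m$-CALL METHODS

Let $d_x,d_y\ge1$, $d=d_x+d_y$ and $z=(x,y)$. Put $P=\operatorname{diag}(I_{d_x},0)$ and $Q=I-P$. For the lower bounds it suffices to consider $C^2$ games that are stationary at the origin, with Hessian

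$$H=\begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\in\mathcal B:=\{H=H^\top:\|H\|\le1\}.$$

If $B\prec0$, the Schur complement $S=A-CB^{-1}C^\top$ satisfies $x^\top Sx=\max_y z^\top Hz$, and $H$ is congruent to $\operatorname{diag}(S,B)$. Since $S\succeq A\succeq-I$, we have

$$\sigma(H):=\max\{0,-\lambda_{\min}(S)\}\in[0,1].$$

A point with $\sigma(H)>0$ or $B\not\preceq0$ is not local minimax (Jin et al., 2020).

**Definition 3.1** (Classes of Hessians). *Set*

$$\Omega=\{H\in\mathcal B:B\prec0,\ S\succ0\},\qquad \Omega_\mu=\{H\in\Omega:B\preceq-\mu I\},\qquad \mathcal K=\{H:-I\preceq H\preceq P\}.$$

The set $\Omega$ describes the *strict* local minimax points, all of which are calm. The convex set $\mathcal K$ contains every $H\in\mathcal B$ with $H\preceq0$, hence every such Hessian of a local maximum of $f$.

A deterministic step with state $s\in\mathbb R^N$ and $m$ gradient calls has the form

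$$q_i=\Phi_i(s,g_1,\dots,g_{i-1}),\qquad g_i=\nabla f(q_i),\qquad T(s)=\Psi(s,g_1,\dots,g_m).\tag{1}$$

The integer $N$ and the maps $\Phi_i,\Psi$ may depend on the dimensions, but not on $f$.

**Definition 3.2** ($m$-call method). *The step (1) is an $m$-call method if at least one of the following holds.*

- *It is **smooth**: the maps $\Phi_i,\Psi$ vanish at the origin and are $C^1$ near it. We then write $M(H)=DT(0)$.*
- *It is **linear on quadratics**: for each $H\in\mathcal B$, the step on $f=\frac12z^\top Hz$ is a linear map $M(H)$, which depends continuously on $H$.*

Thus a smooth method at rest queries the stationary point. Examples are GDA, extragradient, optimistic and momentum methods, inner loops of fixed length, and each step of VATT-EG. The second clause permits nonsmooth processing of the gradients.

Write $\rho$ for spectral radius. The method is *stable* at $H$ if $\rho(M(H))\le1$, a necessary condition for Lyapunov stability. It *attracts* at $H$ if $\rho(M(H))<1$. For a smooth method this gives local linear convergence on every game with that Hessian. It *repels* at $H$ if the *margin* $\rho(M(H))-1$ is positive.

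**Definition 3.3** (Unbiased method). *A method is unbiased if $\det(I-M(H))=c(H)\det H$ on $\{H\in\mathcal B:B\prec0\}$, with $c$ continuous and nowhere zero there.*

This is a linearized form of the requirement that fixed points correspond to stationary points. It holds for two-timescale GDA, its heavy-ball version, and unanchored extragradient with positive stepsizes below one.

## 4 ALGORITHMS: THREE WITNESSES OF SHARPNESS

**Ridge method ($d_y+1$ calls).** Let $g=(g_x,g_y)=\nabla f(z)$ and $h=\|g\|$. If $h=0$, stay at $z$. Otherwise let $\binom{\hat C}{\hat B}$ have columns $\big(\nabla f(x,y+he_j)-g\big)/h$ for $j\le d_y$. Let $\nu$ be the smallest singular value of $\hat B$. Put $\Theta=\nu^2\hat B^{-1}$, or $\Theta=0$ if $\nu=0$, and update

$$x^+=x-\tfrac12(\nu^2g_x-\hat C\Theta g_y),\qquad y^+=y+\tfrac12g_y.\tag{2}$$

**Probe method ($\lfloor d_y/2\rfloor+3$ calls).** Put $r=\lfloor d_y/2\rfloor+1$. Choose $E_1,\dots,E_r\in\mathbb R^{d\times2}$, each having two distinct coordinate vectors as columns, so that together they use at least $d_y+1$ coordinates. Let $O$ be the planar rotation by a right angle. With state $(z,w)\in\mathbb R^d\times\mathbb R^2$ and $g=\nabla f(z)$, update

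$$\begin{aligned}z^+&=z-\tfrac12\big(\nabla f(z+g)-g\big),\\ w^+&=\Big(1+\frac1{4r}\Big)\frac{O}{2r}\sum_{i=1}^rE_i^\top\big(E_iw-\nabla f(z+E_iw)+g\big).\end{aligned}\tag{3}$$

The rotation lets each call test two directions. This method only witnesses a threshold and is not an exact selector.

**Momentum method (3 calls).** Given $\mu,\sigma_0\in(0,1]$, put $\Lambda=\frac\mu8P-Q$ and $\gamma=1-\sqrt{\mu\sigma_0/8}$. The state consists of $z$, its previous value $z^-$, and $u\in\mathbb R^{d_y}$. Update

$$z^+=z-\Lambda\nabla f\big(z-\tfrac12P\nabla f(z)\big)+\gamma(z-z^-),\qquad u^+=u+\nabla_yf(x,u),\tag{4}$$

and report $(x,u)$. The predictor makes the relevant spectrum real, in the spirit of saddle-point preconditioning (Bramble & Pasciak, 1988; Benzi & Simoncini, 2006). The momentum term is Polyak's (1964).

## 5 MAIN RESULTS

Three lemmas drive the lower bounds. Complete proofs are in the appendices.

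**Lemma 5.1** (An eigenvalue reads few directions). *Let $\lambda$ be an eigenvalue of $M(H)$ for an $m$-call method. There is a subspace $V\subseteq\mathbb R^d$ with $\dim V\le2m$ such that $\lambda$ is an eigenvalue of $M(H')$ for every $H'\in\mathcal B$ that agrees with $H$ on $V$. If $\lambda$ is real, one can take $\dim V\le m$.*

Let $\mathcal Z=\{Z\in\mathbb R^{d\times d_y}:\|Z\|\le1\}$ and $D=(I+P)^{1/2}$, and define

$$H_Z=P-DZZ^\top D.$$

**Lemma 5.2** (Minimax completion). *For all $Z\in\mathcal Z$ we have $H_Z\in\mathcal K$, and for almost all $Z\in\mathcal Z$ we have $H_Z\in\Omega$. If $H\in\mathcal K$ and $\dim V\le d_y$, then some $H_Z$ agrees with $H$ on $V$.*

**Lemma 5.3** (A curve with a short non-minimax segment). *Let $0<\mu\le1/16$, and let $H\in\mathcal B$ have $B\preceq-\mu I$. Let $X_1\subseteq\mathbb R^{d_x}$ and $Y_1\subseteq\mathbb R^{d_y}$ be subspaces with*

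$$B^{-1}C^\top X_1\subseteq Y_1,\qquad \dim X_1+\dim Y_1\le d_y.$$

*Choose a linear isometry $J:X_1\to Y_1^\perp$. Decompose $x=x_1+x_2$ and $y=y_1+y_2$ orthogonally, with $z_1=(x_1,y_1)\in X_1\times Y_1$. Define the symmetric matrix $H(t)$ by*

$$z^\top H(t)z=(1-t^2)z_1^\top Hz_1-\mu t^2\|y_1\|^2+\sqrt2\,t\langle Jx_1,y_2\rangle-\mu\|y_2\|^2+\|x_2\|^2.\tag{5}$$

*Then $H(t)\in\mathcal B$ for $|t|\le1$, and $H(t)\in\Omega_\mu$ for $2\sqrt{\mu\sigma(H)}<|t|\le1$.*

The lemmas are proved in Appendices A–C.

**Theorem 5.4** (The number of gradient calls).

1. No margin below the threshold. *An $m$-call method that is stable on $\Omega$ and has $2m\le d_y$ is stable on $\mathcal K$. If it is also smooth and attracts at one Hessian, it attracts at Lebesgue-almost every $H\in\mathcal K$.*
2. Sharpness of the threshold. *The probe method is smooth, makes $\lfloor d_y/2\rfloor+3$ calls, attracts on $\Omega$, and repels at $-I$.*
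3. Unbiased methods. *An unbiased $m$-call method that is stable on $\Omega$ has $m\ge d_y+1$.*
4. Exact selection. *The ridge method is linear on quadratics, is unbiased, and makes $d_y+1$ calls. It attracts at $H\in\mathcal B$ if and only if $H\in\Omega$. Its margin is at least $\frac12\lambda_{\max}(B)$ if $B\not\preceq0$, and at least $\frac12\lambda_{\min}(-B)^2\sigma(H)$ if $B\prec0$ and $\sigma(H)>0$.*

A cheap method can recover a margin by giving up the ill-conditioned solutions. The next theorem determines how much it can recover.

**Theorem 5.5** (The optimal margin). *Let $0<\mu\le1/16$, let $H\in\mathcal B$ have $B\preceq-\mu I$, and put $\sigma=\sigma(H)$.*

1. Upper bound. *Every smooth $m$-call method that is stable on $\Omega_\mu$ and has $12m\le d_y$ satisfies*
$$\rho(M(H))\le\big(1+8\sqrt{\mu\sigma}\big)^m.$$
2. Attainment. *The momentum method attracts on $\Omega_\mu$ and repels at every Hessian whose maximizer block has a positive eigenvalue. If $\sigma\ge\sigma_0$, it satisfies $\rho(M(H))\ge1+\frac15\sqrt{\mu\sigma}$.*

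*Hence, for $\sigma>0$ and $3\le m\le d_y/12$, the supremum of $\log\rho(M(H))$ over the methods in part 1 is $\Theta(m\sqrt{\mu\sigma})$, with absolute constants.*

The bound applies even when $H$ itself is perfectly conditioned. It is set by the worst-conditioned solutions at which the method must be stable.

**Schedules.** A *schedule* is a sequence of smooth $m$-call methods on one state space, with Jacobians $M_k$. Its growth rate is

$$\Gamma(H)=\limsup_{k\to\infty}\|M_k(H)\cdots M_1(H)\|^{1/k}.$$

A family of schedules, one for each pair of dimensions, is *separable* if appending decoupled maximizing variables leaves the original run unchanged. Formally, for each number of appended variables there is an injective linear map $\iota$ such that

$$M'_k(H\oplus B')\,\iota=\iota\,M_k(H)\qquad\text{for all }k,H,B',$$

where $M_k'$ belongs to the larger game. VATT-EG is separable for all dimension-independent parameter sequences, with $\iota z=(z,0)$.

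**Theorem 5.6** (Schedules do not restore the margin).

1. Per-step margin. *If $2m\le d_y$ and $\limsup_k\rho(M_k(H))\le1$ for each $H\in\Omega$, then*
$$\limsup_k\ \max_{H\in\mathcal K}\rho(M_k(H))\le1.$$
2. Trajectories. *Let $0<\mu\le1/16$. Suppose a separable family has $\Gamma\le1$ on $\Omega_\mu$ in all dimensions. Then, in all dimensions, every $H\in\mathcal B$ with $B\preceq-\mu I$ satisfies*
$$\Gamma(H)\le\big(1+8\sqrt{\mu\sigma(H)}\big)^m.$$
*In particular, if $\Gamma\le1$ on $\Omega$ in all dimensions, then $\Gamma(H)\le1$ whenever $B\prec0$.*

The hypotheses are pointwise. The time at which a schedule stabilizes may depend on the game, and its coefficients may be unbounded.

**Proof idea.** Lemmas 5.1 and 5.2 move an eigenvalue from a Hessian in $\mathcal K$ to the closure of $\Omega$. For unbiased methods, a sign change of the determinant produces a real unstable eigenvalue, which saves a factor of two. For the quantitative bound, we move the eigenvalue to the center of the curve (5) and use Chebyshev's inequality across the short non-minimax segment. A Remez inequality turns pointwise stability of a schedule into a uniform estimate. See Appendices D–F.

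## 6 DISCUSSION AND EXTENSIONS

**Consequences for VATT-EG.** Suppose its parameters are chosen so that each strict local minimax point is eventually spectrally stable. For $d_y\ge4$, Theorem 5.6(1) shows that its margin at local maxima cannot stay bounded away from zero. Its iteration is linear on quadratic games, so Theorem 5.6(2) concerns its actual trajectories. If these are bounded on all strict local minimax quadratics, they cannot leave a strict local maximum at an exponential rate.

**All concave maximizer blocks.** Let $\mu\downarrow0$ in Theorem 5.5(1). For smooth methods with $12m\le d_y$, both conclusions of Theorem 5.4(1) then hold on all of $\{H\in\mathcal B:B\prec0\}$, the second by the same proof. Such a method is attracted to almost every point where the maximizer is strictly satisfied, whatever the curvature of the minimizer.

**Adaptive algorithms.** A finite-horizon statement needs no Jacobian. Suppose a deterministic algorithm, whose queries and output depend continuously on earlier gradients, makes at most $d_y$ calls on a quadratic game in $\mathcal K$. Apply Lemma 5.2 to the span of its queries and perturb $Z$. The run is reproduced to any accuracy on a game in $\Omega$. Any escape achieved in those calls is therefore also a movement away from a true solution.

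**Limits of the results.** The spectral bounds do not cover randomized methods, adaptive restarts, or persistent probing outside Definition 3.2. They also allow selection with subexponential attraction and repulsion. We have not determined the optimal growth rate for non-separable schedules. The ridge method is not smooth in the sense of Definition 3.2, and we do not know whether a smooth method can select exactly with $O(d_y)$ calls.

## REFERENCES

Anonymous. VATT-EG: Vanishingly-anchored two-timescale extragradient. Manuscript.

Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

M. Benzi, V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.*, 2006.

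J. Bramble, J. Pasciak. A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems. *Math. Comp.*, 1988.

Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.

J. Chae, K. Kim, D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.

Y. Chen, K. Cui, J. Kim, W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

T. Fiez, B. Chasnov, L. Ratliff. Convergence of learning dynamics in Stackelberg games. arXiv:1906.01217, 2019.

T. Fiez, L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.

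H. Hu, D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

K. Kim, D. Kim. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. *ICML*, 2024.

A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

Y. Wang, G. Zhang, J. Ba. On solving minimax optimization locally: A follow-the-ridge approach. *ICLR*, 2020.

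## A EIGENVALUE TRANSFER (PROOF OF LEMMA 5.1)

We claim that for each $w\in\mathbb R^N$ there is a subspace $V_w$ of dimension at most $m$ such that $M(H')w=M(H)w$ whenever $H'$ agrees with $H$ on $V_w$.

For a smooth method, differentiate (1) at rest in the direction $w$. The derivatives $v_i$ of the queries satisfy

$$v_i=a_iw+\sum_{j<i}b_{ij}Hv_j,\qquad M(H)w=M_0w+\sum_{i=1}^mc_iHv_i,\tag{6}$$

where the matrices $a_i,b_{ij},c_i,M_0$ do not depend on $H$. Take $V_w=\operatorname{span}\{v_i\}$. By induction on $i$, replacing $H$ with $H'$ changes neither $v_i$ nor $Hv_i$. Equation (6) also shows that **for a smooth method, $M(H)$ is a polynomial of degree at most $m$ in $H$.**

For a method linear on quadratics, let $V_w$ be the span of the queries made from state $w$ on $\frac12z^\top Hz$. The same induction shows that the run on $H'$ is identical. This proves the claim.

Now let $w_1+\mathrm iw_2$ be an eigenvector for $\lambda$, with $w_1,w_2$ real, and take $V=V_{w_1}+V_{w_2}$. Then $M(H')$ and $M(H)$ agree on this eigenvector. If $\lambda$ is real, choose a real eigenvector $w_1$ and take $V=V_{w_1}$. $\square$

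## B COMPLETION (PROOF OF LEMMA 5.2)

Since $0\preceq DZZ^\top D\preceq I+P$, we have $H_Z\in\mathcal K$. Write $Z=\binom{Z_x}{Z_y}$, where $Z_y$ is square. Then

$$z^\top H_Zz=\|x\|^2-\|\sqrt2Z_x^\top x+Z_y^\top y\|^2.$$

For almost every $Z$, the block $Z_y$ is invertible. In that case the maximizer block is $-Z_yZ_y^\top\prec0$, and the maximum over $y$ is $\|x\|^2$. So the Schur complement is $I$, and $H_Z\in\Omega$.

Given $H\in\mathcal K$ and $V$, we use a Nyström-type approximation of $P-H$. Put $R=(P-H)^{1/2}$. Choose $U\in\mathbb R^{d\times d_y}$ with orthonormal columns whose span contains $RV$, and set $Z=D^{-1}RU$. As $R^2\preceq I+P=D^2$, we have $\|Z\|\le1$. For $v\in V$,

$$H_Zv=Pv-RUU^\top Rv=Pv-R^2v=Hv.\qquad\square$$

## C THE CURVE (PROOF OF LEMMA 5.3)

Let $|t|\le1$, $\theta=1-t^2$ and $\sigma=\sigma(H)$.

**Norm.** We have $|\sqrt2\,t\langle Jx_1,y_2\rangle|\le t^2\|x_1\|^2+\frac12\|y_2\|^2$. Therefore

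$$|z^\top H(t)z|\le\theta\|z_1\|^2+t^2\|z_1\|^2+(\tfrac12+\mu)\|y_2\|^2+\|x_2\|^2\le\|z\|^2.$$

**Maximizer block.** At $x=0$, the form (5) is at most

$$-\mu(\theta+t^2)\|y_1\|^2-\mu\|y_2\|^2=-\mu\|y\|^2.$$

**Schur complement.** Given $x$, choose

$$y_1=-\theta B^{-1}C^\top x_1\in Y_1,\qquad y_2=\frac{t}{\sqrt2\,\mu}Jx_1.$$

The two terms of (5) containing $y_2$ sum to $\frac{t^2}{2\mu}\|x_1\|^2$. Since $-\mu\|y_1\|^2\ge y_1^\top By_1$, the first two terms sum to at least

$$\theta x_1^\top Ax_1+2\theta x_1^\top Cy_1+y_1^\top By_1=\theta^2x_1^\top Sx_1+\theta t^2x_1^\top Ax_1\ge-(\sigma+t^2)\|x_1\|^2.$$

As $\mu\le1/4$, it follows that

$$\max_yz^\top H(t)z\ge\Big(\frac{t^2}{4\mu}-\sigma\Big)\|x_1\|^2+\|x_2\|^2.$$

The right side is positive definite in $x$ when $|t|>2\sqrt{\mu\sigma}$. $\square$

## D THE NUMBER OF CALLS (PROOF OF THEOREM 5.4)

**Part 1.** When $2m\le d_y$, Lemmas 5.1 and 5.2 give

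$$\max_{H\in\mathcal K}\rho(M(H))=\max_{Z\in\mathcal Z}\rho(M(H_Z)).\tag{7}$$

Every $H_Z$ lies in the closure of $\Omega$, and $\rho\circ M$ is continuous. So the right side is at most one.

For a smooth method, $p(H)=\det\big(I-M(H)\otimes M(H)\big)$ is a polynomial in $H$. It is nonzero at a Hessian where the method attracts, so its zero set has measure zero. If $M(H)$ has an eigenvalue $\lambda$ of modulus one, then $\lambda\bar\lambda=1$ is an eigenvalue of $M(H)\otimes M(H)$, and $p(H)=0$. Hence $\rho(M(H))<1$ for almost every $H\in\mathcal K$.

**Part 2.** The Jacobian of (3) is block diagonal, with blocks $I-\frac12H^2$ and $(1+\frac1{4r})OW$, where

$$W=\frac1{2r}\sum_{i=1}^rE_i^\top(I-H)E_i\succeq0.$$

The $2\times2$ matrix $OW$ has trace zero and determinant $\det W$. Thus $\rho(OW)=\sqrt{\det W}\le\frac12\operatorname{tr}W$. At $H=-I$ we have $W=I$, so the method repels.

Let $H\in\Omega$. It is invertible, so $\rho(I-\frac12H^2)<1$. It has exactly $d_y$ negative eigenvalues, so its principal submatrix on the coordinates used by the $E_i$ is not negative definite. The corresponding submatrix of $I+H\succeq0$ therefore has trace at least one. Hence

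$$\operatorname{tr}W=2-\frac1{2r}\sum_i\operatorname{tr}\big(E_i^\top(I+H)E_i\big)\le2-\frac1{2r}.$$

The second block has spectral radius at most $(1+\frac1{4r})(1-\frac1{4r})<1$.

**Part 3.** Put $H_+=P-Q\in\Omega$ and $H_-=H_+-2e_1e_1^\top\in\mathcal K$, where $e_1$ is the first $x$-coordinate vector. Both have $B=-I$, and their determinants have opposite signs. The function $c$ of Definition 3.3 has constant sign, because its domain is convex.

Stability gives $\det(I-M(H_+))\ge0$, and unbiasedness makes this strict. Hence $\det(I-M(H_-))<0$. By the intermediate value theorem, $M(H_-)$ has a real eigenvalue $\lambda>1$.

If $m\le d_y$, the real case of Lemma 5.1 and Lemma 5.2 make $\lambda$ an eigenvalue of some $M(H_Z)$. This contradicts stability on the closure of $\Omega$.

**Part 4.** Since $\|\Theta\|=\nu$, the matrix $\Theta$ depends continuously on $\hat B$, including at singular $\hat B$. The step (2) is $z^+=z-G\nabla f(z)$, where

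$$G=\frac12\begin{pmatrix}\nu^2I&-\hat C\Theta\\0&-I\end{pmatrix}.$$

On quadratics the finite differences are exact, so the step is the linear map

$$M(H)=I-GH=\begin{pmatrix}I-\frac12(\nu^2A-C\Theta C^\top)&0\\ \frac12C^\top&I+\frac12B\end{pmatrix}.$$

For any $C^2$ game, the finite differences converge to the Hessian blocks as $z$ approaches a stationary point. So this matrix is also the derivative of the step there.

The matrix $G$ is invertible when $B$ is, so the method is unbiased. If $B\not\prec0$, the lower diagonal block has the eigenvalue $1+\frac12\lambda_{\max}(B)\ge1$. If $B\prec0$, that block has spectrum in $[\frac12,1)$. The upper block is then $I-\frac12\nu^2S$, with $\nu=\lambda_{\min}(-B)$ and $\|\nu^2S\|\le\nu^2+\nu\le2$. The remaining assertions follow from the eigenvalues of this block. $\square$

## E THE OPTIMAL MARGIN (PROOF OF THEOREM 5.5)

We use two classical facts. First, every $N\times N$ matrix satisfies

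$$|\operatorname{tr}M^j|\le N\rho(M)^j,\qquad \limsup_j|\operatorname{tr}M^j|^{1/j}=\rho(M).\tag{8}$$

Second, let $T_n$ be the Chebyshev polynomial, so that $T_n(a)\le(a+\sqrt{a^2-1})^n$ for $a\ge1$. Chebyshev's inequality gives, for real polynomials $p$ of degree at most $n$ and $0\le\delta\le\frac12$,

$$|p(0)|\le T_n\Big(\frac{1+\delta^2}{1-\delta^2}\Big)\max_{[\delta^2,1]}|p|\le(1+4\delta)^n\max_{[\delta^2,1]}|p|.\tag{9}$$

### PART 1: UPPER BOUND

Apply Lemma 5.1 to an eigenvalue of $M(H)$ of largest modulus, obtaining $V$. Let $X_1$ be the $x$-projection of $V+HV$. Let $Y_1$ be the sum of $B^{-1}C^\top X_1$ and the $y$-projection of $V+HV$. Then $\dim X_1\le4m$ and $\dim Y_1\le8m$, so Lemma 5.3 applies.

On $X_1\times Y_1$, the matrix $H(0)$ acts as the compression of $H$. This subspace contains $V+HV$, so $H(0)$ agrees with $H$ on $V$. Therefore $\rho(M(H))\le\rho(M(H(0)))$.

Put $\delta=2\sqrt{\mu\sigma}\le\frac12$. The polynomial $\operatorname{tr}M(H(t))^j$ has degree at most $2mj$ in $t$. By stability, (8) and continuity, it is bounded in modulus by $N$ for $\delta\le|t|\le1$. Its even part is a polynomial of degree at most $mj$ in $t^2$, so (9) gives

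$$|\operatorname{tr}M(H(0))^j|\le N(1+4\delta)^{mj}.$$

Take $j$-th roots and use (8).

### PART 2: ATTAINMENT

Put $\tilde H=H-\frac12HPH$. The Jacobian of (4) is block triangular. Its eigenvalues are those of $I+B$, together with the roots of

$$\chi_\lambda(\zeta)=(\zeta-1)(\zeta-\gamma)+\lambda\zeta,\qquad\lambda\in\operatorname{spec}(\Lambda\tilde H).$$

The block $I+B$ gives repulsion if $B$ has a positive eigenvalue. From now on assume $B\preceq-\mu I$, so that $\rho(I+B)<1$.

**Step 1: the spectrum of $\Lambda\tilde H$ is real.** With $v=Ax+Cy$,

$$z^\top\tilde Hz=2x^\top v-\tfrac12\|v\|^2-x^\top Ax+y^\top By\le3\|x\|^2-\mu\|y\|^2.$$

Hence $\Delta:=\frac\mu2\Lambda^{-1}-\tilde H\succeq P+\frac\mu2Q\succ0$. Choose an invertible $F$ with $F^\top\Delta F=I$ and $F^\top\Lambda^{-1}F=\operatorname{diag}(\theta_i)$. Exactly $d_x$ of the $\theta_i$ are positive, and the others are negative. Then

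$$F^\top\tilde HF=\operatorname{diag}(\theta_i\lambda_i),\qquad\lambda_i=\frac\mu2-\frac1{\theta_i},$$

and the $\lambda_i$ are the eigenvalues of $\Lambda\tilde H$. Note that $\theta_i<0$ implies $\lambda_i>0$. Consequently, for $a\ge0$,

$$\tilde H+a\Lambda^{-1}\text{ has }d_x\text{ positive eigenvalues}\iff\lambda_i>-a\text{ for all }i.\tag{10}$$

**Step 2: attraction.** Let $H\in\Omega_\mu$. The symmetric matrices $H(I-sPH)$ are invertible for $0\le s\le\frac12$. So $\tilde H$ has the same inertia as $H$. By (10) with $a=0$, all $\lambda_i$ are positive. They are at most $\|\Lambda\tilde H\|\le\frac32$.

For such $\lambda$ we have $\chi_\lambda(1)>0$, $\chi_\lambda(-1)>0$ and $\chi_\lambda(0)=\gamma\in(0,1)$. Both roots therefore lie in the open unit disk.

**Step 3: repulsion.** Let $\sigma\ge\sigma_0$ and $a=\mu\sigma/8$. Then $\tilde H+a\Lambda^{-1}\preceq H+\sigma P$. The right side is congruent to $\operatorname{diag}(S+\sigma I,B)$, which has fewer than $d_x$ positive eigenvalues. By (10), some eigenvalue satisfies $\lambda\le-a$. Since $1-\gamma\le\sqrt a$,

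$$\chi_\lambda\big(1+\tfrac35\sqrt a\big)\le\tfrac35\cdot\tfrac85\,a-a<0.$$

So $\chi_\lambda$ has a root larger than $1+\frac35\sqrt a\ge1+\frac15\sqrt{\mu\sigma}$.

For the final assertion of the theorem, take $\sigma_0=\sigma$ and compose $\lfloor m/3\rfloor$ steps of (4). $\square$

## F SCHEDULES (PROOF OF THEOREM 5.6)

We use the Remez inequality of Brudnyi & Ganzburg (1973). Let $\mathcal C\subset\mathbb R^n$ be a convex body, and let $E\subseteq\mathcal C$ be measurable with volume fraction $\alpha>0$. Every real polynomial $p$ of degree at most $\ell$ satisfies

$$\sup_{\mathcal C}|p|\le T_\ell\left(\frac{1+(1-\alpha)^{1/n}}{1-(1-\alpha)^{1/n}}\right)\sup_E|p|.$$

Suppose measurable sets $\mathcal E_K\subseteq\mathcal C$ increase to a set of full measure. Then for each $\varepsilon>0$ there is a $K$ such that, for all $\ell$ and all such $p$,

$$\sup_{\mathcal C}|p|\le(1+\varepsilon)^\ell\sup_{\mathcal E_K}|p|.\tag{11}$$

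**Part 1.** Fix $\varepsilon>0$ and put

$$\mathcal E_K=\{Z\in\mathcal Z:\rho(M_k(H_Z))\le1+\varepsilon\text{ for all }k\ge K\}.$$

By Lemma 5.2 and the hypothesis, these closed sets increase to a set of full measure. Choose $K$ as in (11). For $k\ge K$, apply (11) to $\operatorname{tr}M_k(H_Z)^j$, which has degree at most $2mj$ in $Z$. Letting $j\to\infty$ and using (8) gives

$$\rho(M_k(H_Z))\le(1+\varepsilon)^{2m+1}\qquad\text{for all }Z\in\mathcal Z.$$

Identity (7) does not use stability, so it applies to each $M_k$. Let $\varepsilon\downarrow0$.

**Part 2.** Append $d_x$ maximizing variables and put $H'=H\oplus(-\mu I_{d_x})$. Then $\sigma(H')=\sigma(H)$. Apply Lemma 5.3 to $H'$ with $X_1=\mathbb R^{d_x}$ and $Y_1=\mathbb R^{d_y}\oplus0$. The resulting curve has $H(0)=H'$.

Put $\delta=2\sqrt{\mu\sigma(H)}$. Write the even part of $M'_k(H(t))\cdots M'_1(H(t))$ as $\Pi_k(t^2)$, where $\Pi_k$ is a matrix polynomial of degree at most $mk$. Fix $\varepsilon>0$. By the hypothesis, the closed sets

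$$\mathcal E_K=\{s\in[\delta^2,1]:\|\Pi_k(s)\|\le(1+\varepsilon)^k\text{ for all }k\ge K\}$$

increase to a set containing $(\delta^2,1]$. Apply (11) and then (9) to $v^\top\Pi_k(s)w$ for unit vectors $v,w$. For all large $k$,

$$\|M'_k(H')\cdots M'_1(H')\|=\|\Pi_k(0)\|\le(1+4\delta)^{mk}(1+\varepsilon)^{(m+1)k}.$$

By separability, $\Gamma(H)$ is at most the growth rate at $H'$. Letting $\varepsilon\downarrow0$ proves the bound, and letting $\mu\downarrow0$ proves the last assertion. $\square$
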